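\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\tb}[1]{\textbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sinc}{sinc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Limits of Spectral-graph Based Classifications: Least Squares Needs Exponentially More Samples than SVM, Whatever the Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear regression for classification, radial basis function networks with a label-independent basis, kernel ridge regression and label propagation all classify by a weighted vote of the training labels. In experiments they are often as accurate as the support vector machine (SVM), and one may ask whether a good enough graph or kernel always makes them so. We show that it does not. Consider $n$ noiseless samples, uniform on the sphere in $\R^p$, whose class boundary is given by a polynomial of degree $2r\geq4$. For $p\geq 8$ and $3\leq n\leq e^p$, we determine the minimax classification error of all voting classifiers up to an absolute constant. It is
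\[
\min\Big\{1,\ r\sqrt{\log(2p/\log n)/\log n}\Big\},
\]
whereas the error of SVM is at most $\binom{p+2r}{2r}/n$. For quartic boundaries, an accuracy that SVM attains with $O(p^{4.5})$ samples is thus out of reach of every voting classifier with $e^p$ samples. The lower bound allows signed and unbounded weights, unlimited unlabeled data, and a decision threshold chosen by an oracle that knows the target. The upper bound is attained by projection on the leading Laplacian eigenfunctions. Linear estimators have long been known to be suboptimal under the squared loss, through a convexity argument that fails for classification. Our proof works directly with the zero-one loss.
\end{abstract}

\tb{Keywords:} classification, spectral graph, radial basis function network, least squares, support vector machine, minimax lower bound.

\section{Introduction}

A similarity graph gives a simple way to classify. One fits the class indicators by least squares in a feature space built from the graph, and predicts the class with the larger fitted value. Hu, Pan and Wu \cite{hpw} showed that linear regression for classification (LRC) and the normalized radial basis function network (nRBFN) both have this spectral-graph form. They proved that the fit is exact and stable when no edge joins different classes, and extended the analysis to tiny perturbations. They did not study the generalization error, and they left the choice of an optimal basis open.

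In their experiments nRBFN was about as accurate as SVM and much easier to tune. Parity between least squares and SVM has been reported many times \cite{ryp,rk,qb}. Theory gives it some support. Both losses are calibrated for classification \cite{bjm}, and in heavily overparameterized models the two classifiers can coincide \cite{muth}. For a \emph{fixed} feature map, least squares is known to fail on some separable problems \cite{esl,blss}. Such examples, however, leave the possibility that another kernel or graph repairs the failure. The basic question is therefore: \emph{with the best possible graph, is least-squares classification as good as SVM?}

Existing lower bounds for linear estimators do not answer it, because they concern the squared error \cite{kt,dj,swt,hs}. A score can be a poor fit and still have the right sign. For example, a linear function classifies a hemisphere perfectly, although no polynomial of low degree fits its indicator well. A lower bound for classification has to exclude every such score, at every scale.

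\subsection{Our Work}

We answer the question in the negative and find the size of the gap. The only property of spectral-graph classifiers that we use is that their scores are affine in the labels. We call such rules \emph{voting classifiers}.

The hard targets are unions of a few parallel slabs in an unknown direction. Suppose a vote detects a thin slab through the test point, whatever other slabs are present. By additivity, the thin slab must then carry about as much weight as any other slab, even a much thicker one. So the weights, projected on the unknown direction, must have a sharp peak at the test point. But the weights are fixed before the direction is drawn. Their projection is a low-degree polynomial density plus noise, and neither part can produce the peak.

We obtain three results.
\begin{enumerate}
\item The minimax zero-one error of voting classifiers for polynomial boundaries is determined up to an absolute constant, uniformly in the dimension, the degree and the sample size up to $e^p$ (Theorem~\ref{thm:main}).
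\item Every voting classifier is exponentially less sample-efficient than SVM at polynomially small error, and superpolynomially less efficient at constant error (Corollary~\ref{cor:sep}). To our knowledge these are the first such separations under the zero-one loss that hold for all kernels and graphs.
\item Tuning the threshold does not remove the gap. On data with many components, neither does tuning shared hyperparameters (Corollary~\ref{cor:cv}). A basis placed with the help of the labels does remove it.
\end{enumerate}

Section~\ref{sec:review} recalls the voting form of spectral-graph classifiers. Section~\ref{sec:main} states the main theorem, proves the upper bound and compares with SVM. Section~\ref{sec:lower} proves the lower bound, using one approximation lemma from the appendix. Section~\ref{sec:selection} treats model and basis selection. Sections~\ref{sec:related} and~\ref{sec:future} discuss earlier work and open problems.

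\tb{Notations}. $\mu$: the uniform distribution on the unit sphere of $\R^p$. $A=[A_1,\dots,A_n]$: independent samples from $\mu$. $H$: the target, with values in $\{0,1\}$. $y_i=H(A_i)$: the labels. $\phi$: the standard normal density, and $\|f\|^2=\int f^2\phi$. When $h$ is a power of two, an \emph{$h$-cell}, or dyadic interval, is an interval $[kh,(k+1)h)$ with $k\in\mathbb Z$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\section{Spectral-graph Based Classifications: a Review}\label{sec:review}

Let $\psi(x)$ be a feature vector and $\Psi=[\psi(A_1),\dots,\psi(A_n)]$. For LRC, $\psi(x)$ is the centered input with a constant appended. For nRBFN it is the vector of normalized similarities between $x$ and the basis \cite{hpw}. Regularized least squares gives class 1 the score
\[
y^T\Psi^T(\Psi\Psi^T+\lambda I)^{-1}\psi(x),
\]
and gives class 0 the same expression with $\mathbf 1-y$ in place of $y$. The difference is affine in $y$. We retain this property and nothing else.

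\begin{definition}
\tb{(voting classifier)} A voting classifier predicts class 1 at $x$ if and only if $s(x)>\vartheta$, where
\[
s(x)=b(x,A)+\sum_{i=1}^n w_i(x,A)\,y_i .
\]
Here $b$ and the $w_i$ are arbitrary measurable real functions, and $\vartheta$ is an arbitrary measurable function of $A$ and of the target $H$. All of them may also depend on extra randomness that is independent of $(A,H)$, such as unlabeled data.
\end{definition}

The definition covers LRC, kernel ridge regression with any kernel, and RBFN and nRBFN whose basis is the whole training set, a random subset or a set of cluster centers. It also covers weighted nearest neighbors, label propagation \cite{zgl}, Laplacian eigenmap classifiers \cite{bn}, and every spectral filter of a graph. In each case the graph, the basis and the hyperparameters may depend on $\mu$, on the inputs and on the test point, but not on the labels.

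\section{Minimax Error of Voting Classifiers}\label{sec:main}

We first state the main theorem and prove its easy half. We then compare the result with SVM.

\subsection{Basic Formulation}

Let $\mathcal P_r$ be the class of targets $1[R(x)>0]$, where $R$ is a polynomial of degree at most $2r$. Let $\mathcal S_r$ be the class of unions of $r$ parallel slabs,
\[
H_{u,B}(x)=1[\ip ux\in B],\qquad u\in\R^p,\quad B\text{ a union of at most $r$ bounded intervals}.
\]
Targets that agree almost everywhere are identified, so $\mathcal S_r\subset\mathcal P_r$. Write $\Err(H)$ for the probability, over $A$ and an independent $x\sim\mu$, that a classifier trained on $H$ mislabels $x$. Put
\[
\ell=\frac{\log n}{\log(2p/\log n)},\qquad \Delta=\min\Big\{1,\frac r{\sqrt\ell}\Big\}.
\]
Roughly, $\ell$ is the degree at which the polynomials in $p$ variables start to outnumber the samples.

\begin{theorem}\label{thm:main}
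Let $p\geq8$, $r\geq2$ and $3\leq n\leq e^p$.
\begin{enumerate}
\item There is a probability distribution $\nu$ on $\mathcal S_r$, depending only on $n,p,r$, such that every voting classifier satisfies $\E_{H\sim\nu}\Err(H)\geq c\Delta$.
\item There is a voting classifier with $\vartheta=1/2$ such that $\Err(H)\leq C\Delta$ for all $H\in\mathcal P_r$.
\end{enumerate}
Hence the minimax error of voting classifiers has order $\Delta$ on both $\mathcal S_r$ and $\mathcal P_r$.
\end{theorem}

Part 1 is the new result, and it is proved in Section~\ref{sec:lower}. Part 2 combines the low-degree algorithm \cite{lmn} with Kane's method of counting sign changes on circles \cite{kane}.

\begin{proof}[Proof of part 2]
For an integer $D\geq1$, let $K_D$ be the kernel of the projection onto the spherical harmonics of degree at most $D$. These are the leading eigenfunctions of the Laplacian, and degree $k$ has eigenvalue $k(k+p-2)\geq k(p-1)$. Let $H_D$ be the projection of $H$.

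Run the heat flow from $x\sim\mu$ for time $1/((p-1)D)$. Let $x'$ be the end point and $\alpha$ the angle between $x$ and $x'$. Then $\E\cos\alpha=e^{-1/D}$. Since $1-\cos\alpha\geq2\alpha^2/\pi^2$, we get $\E\alpha\leq\pi/\sqrt{2D}$. Given $\alpha$, the two points are the ends of a uniformly placed arc on a uniform great circle. On such a circle $R$ vanishes identically or has at most $4r$ zeros. So $\Pr(H(x)\neq H(x'))\leq 2r\,\E\alpha/\pi$. The flow multiplies each harmonic of degree above $D$ by at most $1/e$, whence
\[
(1-1/e)\,\|H-H_D\|_{L^2(\mu)}^2\leq\tfrac12\Pr(H(x)\neq H(x'))\leq r/\sqrt{2D}.
\]
The score $s(x)=\frac1n\sum_iK_D(x,A_i)y_i$ has mean $H_D$ and integrated variance at most $\binom{p+D}D/n$. Therefore
\[
\Err(H)\leq4\,\E\|s-H\|^2_{L^2(\mu)}\leq\frac{8r}{\sqrt D}+\frac4n\binom{p+D}D .
\]
Take $D=\lfloor c\ell\rfloor$ with $c$ small. If $D=0$ the assertion is trivial. Otherwise $\binom{p+D}D\leq(2ep/D)^D\leq\sqrt n$ and $D\leq n$, so $\Err(H)\leq Cr/\sqrt\ell$.
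\end{proof}

\subsection{Voting Classifiers versus SVM}

The following guarantees are standard \cite{vapnik,bm}.

\begin{proposition}\label{pro:svm}
On $\mathcal P_r$, the hard-margin SVM with kernel $(1+\ip x{x'})^{2r}$ and no intercept has $\Err(H)\leq N/(n+1)$, where $N=\binom{p+2r}{2r}$. On $\mathcal S_r$, the norm-constrained SVM with Gaussian kernel $e^{-|x-x'|^2/2}$ reaches error $\epsilon$ with $(pr/\epsilon)^{Cr}$ samples.
\end{proposition}

\begin{proof}
The polynomial feature space has dimension $N$, and $n+1$ samples are almost surely separable in it. By Carath\'eodory's theorem the optimality conditions can be met with at most $N$ nonzero multipliers. Deleting any other sample leaves the solution unchanged, so there are at most $N$ leave-one-out errors. Exchangeability gives the first claim.

For the second, take $|u|=1$ and $B\subset[-1,1]$ with separated intervals. Let $R$ be minus the monic polynomial whose roots are their endpoints, and let $\zeta=\epsilon/(8r\sqrt p)$. The density of $\ip ux$ is at most $\sqrt p$, so $\zeta^{-2r}R(\ip ux)$ has hinge risk at most $4r\zeta\sqrt p=\epsilon/2$. The function $\ip ux^k$ has kernel norm at most $\sqrt{e\,k!}$, so this predictor has norm at most $\Lambda=\zeta^{-2r}4^r\sqrt{e(2r)!}$. Minimizing the empirical hinge loss on the ball of radius $\Lambda$ gives error at most $\epsilon/2+C\Lambda/\sqrt n$ \cite{bm}.
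\end{proof}

\begin{corollary}\label{cor:sep}
In each statement below, the error of a voting classifier means its worst-case error over the targets.
\begin{enumerate}
\item Fix $r\geq2$ and $k>2r$, and let $n=p^k$ with $p\to\infty$. On $\mathcal S_r$ the error of SVM tends to zero, while every voting classifier keeps error at least $c\min\{1,r/\sqrt k\}$.
\item On $\mathcal S_2$, every voting classifier with $n\leq e^p$ has error at least $c/\sqrt p$. SVM goes below this error with $Cp^{4.5}$ samples.
\item For infinitely many $N$ there is a distribution on $\R^N$ under which every voting classifier needs $N^{c\log N/\log\log N}$ samples to learn halfspaces to a certain constant error. Linear SVM needs $CN$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case $\ell\to k$, and in the second $\ell\leq p/\log2$. For the third, let $p=r^3$ and map $x$ to its $N=\binom{p+2r}{2r}$ monomials of degree at most $2r$. The targets become halfspaces, and $\log N$ has order $r\log r$. If $\log n\leq r^2\log r$, then $\ell\leq2r^2$ and $\Delta\geq1/\sqrt2$. In all three cases apply Theorem~\ref{thm:main} and Proposition~\ref{pro:svm}.
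\end{proof}

\section{Lower Bound Analysis}\label{sec:lower}

Fix a voting classifier, and condition on its extra randomness. We first project its weights on a random direction and define what it means for the projection to be peaked. Next we show that a small error forces a peak. Finally we show that, with constant probability, there is none.

\subsection{Definitions of the Scales and the Vote Measure}

Let $j=\lceil C_0(1+\ell)\rceil$, and let $h_1$ be the largest power of two with $h_1\leq1/(5\sqrt j)$. Put
\[
h_2=c_2h_1,\qquad h_3=\eta h_2,\qquad\delta=\eta^2h_2 .
\]
Here $c_2$ and $\eta$ are small powers of two and $C_0$ is large. They are absolute constants, fixed in the order $c_2,\eta,C_0$. Until the last step of the section, the constants $c,C$ do not depend on $\eta$ or $C_0$. For $1\leq|l|\leq j$ let $T_l=[2lh_1,(2l+1)h_1)$. We call $T_l$ a \emph{tail cell} if it lies outside $[-3,3)$. In that case $|l|\geq1/h_1$.

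Draw two test points $x,x'\sim\mu$ and a direction $u\sim N(0,I_p)$, independently of each other and of $A$. Two test points are used because comparing their scores eliminates the threshold. Put
\[
t=\ip ux,\qquad t'=\ip u{x'},\qquad t_i=\ip u{A_i},
\]
and $w_i=w_i(x,A)-w_i(x',A)$, $b=b(x,A)-b(x',A)$. The \emph{vote measure} $m$ is the signed measure on $\R$ with mass $w_i$ at $t_i$. For the target $H_{u,B}$,
\begin{equation}\label{equ:score}
s(x)-s(x')=b+m(B).
\end{equation}
Let $E$ be the event that $t\in[1,2)$ and $t'\in[-2,-1)$. On $E$, let $I$ and $I'$ be the $\delta$-cells containing $t$ and $t'$, and put
\[
\tau=|m(I)|+|m(I')| .
\]

\begin{definition}
\tb{(peaked vote measure)} On $E$, the measure $m$ is peaked if $\tau>0$ and the following hold, where $J$ ranges over the dyadic intervals with $\delta\leq|J|\leq h_1$.
\begin{enumerate}
\item[(i)] $|m(J)|\leq5\tau$ for $J\subset[-1,1)$.
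\item[(ii)] $|m(J)|\leq21\tau\log_2\big(2(|J|+\dist(J,t))/\delta\big)$ for $J\subset[0,3)$, and likewise with $t'$ for $J\subset[-3,0)$.
\item[(iii)] The sum of $l^{-2}$ over the tail cells with $|m(T_l)|>5\tau$ is at most $1/(4j)$.
\end{enumerate}
\end{definition}

\subsection{Small Error Forces a Peak}

We now construct $\nu$. If $r\geq7$, let $q$ be the largest power of two not exceeding $\min\{r/7,1/h_1\}$. If $r<7$, let $q=1$. There are $7q$ disjoint \emph{slots} $P$. Each independently draws a \emph{pattern} $B_P$, which is an interval or the empty set, from a distribution $\pi_P$.
\begin{itemize}
\item The first $6q$ slots are the $(1/q)$-cells of $[-3,3)$, called \emph{blocks}. A block $P$ draws $\emptyset$ with probability $1/4$ and $P$ with probability $1/4$. Otherwise it draws uniformly from the following list: its dyadic subintervals of length at least $\delta$, and its nonempty initial and final segments with endpoints in $\delta\mathbb Z$. The list has at most $4/(q\delta)$ members, so every pattern of a block has probability at least $q\delta/8$.
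\item The other $q$ slots group the tail cells by $l\bmod q$. Such a slot draws each of its cells $T_l$ with probability $q/(8h_1l^2)$, and $\emptyset$ otherwise. These probabilities sum to at most $\frac q{8h_1}\cdot2(h_1^2+h_1/q)\leq\frac12$.
\end{itemize}
Let $B=\bigcup_PB_P$, independent of $(u,A,x,x')$. Call $B$ \emph{admissible} if at most $r$ slots are nonempty, which always holds when $r\geq7$. Let $\nu$ be the law of $H_{u,B}$, with an inadmissible $B$ replaced by $\emptyset$. Write $\epsilon=\E_{H\sim\nu}\Err(H)$.

\begin{proposition}\label{pro:peak}
For every $\kappa\in(0,1)$,
\[
\Pr(E\text{ holds and $m$ is not peaked})\leq2\kappa^2+\frac{C\epsilon}{\kappa q\delta}.
\]
\end{proposition}

\begin{proof}
Let $\err(x,B)=1$ if $B$ is admissible and the classifier trained on $H_{u,B}$ mislabels $x$, and let $\err(x,B)=0$ otherwise. Then $\E\err(x,B)\leq\epsilon$. Put $X(B)=\err(x,B)+\err(x',B)$.

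On $E$, let $Q$ be the block containing $t$, and let $Q^-,Q^+$ be its parts to the left and right of $I$. The seven \emph{special} patterns of $Q$ are
\[
\emptyset,\quad Q,\quad I,\quad Q^-,\quad Q^+,\quad I\cup Q^-,\quad I\cup Q^+ .
\]
Define $Q'$ and its special patterns from $t'$ in the same way. Put
\[
e_1=\E_BX(B),\qquad e_2=1_E\sum_{J,J'\text{ special}}\E_B[X(B)\mid B_Q=J,\ B_{Q'}=J'] .
\]

\emph{Step 1: $e_1$ and $e_2$ are usually small.} Clearly $\E e_1\leq2\epsilon$. Since $\E|u|^{-2}=1/(p-2)$, we have $|u|\geq\kappa\sqrt p$ except with probability $2\kappa^2$. Fix such a $u$, and fix $A$ and $x$. Then $t'$ has density at most $\sqrt p/|u|\leq1/\kappa$. Let $J'$ be any one of the seven special patterns of $Q'$, viewed as a function of $t'$. For each of the $q$ blocks $P\subset[-2,-1)$ and each pattern $K$ of $P$,
\[
\Pr\nolimits_{x'}(Q'=P,\ J'=K)\leq\frac8{\kappa q}\,\pi_P(K).
\]
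Indeed, if $K\in\{\emptyset,P\}$, the left side is at most $1/(\kappa q)$. Any other $K$ determines $I'$, so the left side is at most $\delta/\kappa$. Summing over $P$ and $K$ gives
\[
\E_{x'}\big[1_E\,\E_B[\err(x,B)\mid B_{Q'}=J']\big]\leq\frac8\kappa\,\E_B\err(x,B).
\]
Conditioning also on $B_Q=J$ costs a factor of at most $8/(q\delta)$. The term $\err(x',B)$ is handled symmetrically. Thus $\E[e_2;\,|u|\geq\kappa\sqrt p]\leq C\epsilon/(\kappa q\delta)$. By Markov's inequality, outside an event of the stated probability,
\begin{equation}\label{equ:small}
e_1\leq2^{-16}q\delta,\qquad e_2\leq2^{-16}.
\end{equation}
Fix $(u,A,x,x')$ satisfying $E$ and (\ref{equ:small}). We show that $m$ is peaked.

\emph{Step 2: a comparison rule.} Call a pair $(J,J')$ of patterns of $Q$ and $Q'$ \emph{reliable} if both are special, or $J=Q$, or $J'=Q'$. Pairs of the last two kinds have probability at least $q\delta/32$. By (\ref{equ:small}), given any reliable pair, $X(B)>0$ has conditional probability at most $2^{-11}$.

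Consequently, for any two reliable pairs there is one filling of the remaining slots for which both sets are admissible and have $X=0$. For $r\geq7$ this follows from a union bound. For $r<7$ leave the five remaining slots empty, which has probability at least $4^{-5}>2^{-11}$.

Suppose the first pair $(J_1,J_1')$ covers $t$ but not $t'$, and the second pair $(J_2,J_2')$ covers $t'$ but not $t$. With this filling, $s(x)>s(x')$ for the first set and $s(x)<s(x')$ for the second, whatever the two thresholds are. By (\ref{equ:score}),
\begin{equation}\label{equ:compare}
m(J_1)+m(J_1')>m(J_2)+m(J_2').
\end{equation}

\emph{Step 3: the blocks $Q$ and $Q'$.} We apply (\ref{equ:compare}) as follows.
\[
\begin{array}{ll|l}
(J_1,J_1')&(J_2,J_2')&\text{conclusion}\\\hline
(I,\emptyset)&(\emptyset,I')&\tau>0\\
(I,\emptyset)&(Q^\pm,I')&m(Q^\pm)<\tau\\
(I\cup Q^\pm,\emptyset)&(\emptyset,I')&m(Q^\pm)>-\tau\\
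(I,\emptyset)&(\emptyset,I'\cup Q'^\pm)&m(Q'^\pm)<\tau\\
(I,Q'^\pm)&(\emptyset,I')&m(Q'^\pm)>-\tau
\end{array}
\]
It follows that $m(Q)-m(Q')\leq5\tau$. Comparing $(Q,\emptyset)$ with $(J,Q')$ now gives $m(J)\leq5\tau$ for every pattern $J$ of $Q$ that avoids $t$. Comparing $(Q,J')$ with $(\emptyset,Q')$ gives $m(J')\geq-5\tau$ for every pattern $J'$ of $Q'$ that avoids $t'$.

Let $K\subset Q^\pm$ be a nonempty interval adjacent to $I$, with endpoints in $\delta\mathbb Z$. The set $Q^\pm\setminus K$ is a pattern avoiding $t$, so $m(K)\geq-6\tau$. Also, $K$ is a disjoint union of at most $2\log_2(2|K|/\delta)$ dyadic patterns avoiding $t$. Hence $|m(K)|\leq10\tau\log_2(2|K|/\delta)$. Every dyadic $J\subset Q$ with $|J|\geq\delta$ is either a difference of two such intervals or the union of $I$ with two of them. These intervals may be empty, and they have length at most $|J|+\dist(J,t)$. This proves (ii) inside $Q$. The same argument applied to $-m$ proves it inside $Q'$.

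\emph{Step 4: the other slots.} Let
\[
\Sigma=\sum_{P\neq Q,Q'}\pi_P\big(|m(B_P)|>5\tau\big),\qquad Y=b+\sum_{P\neq Q,Q'}m(B_P).
\]
We claim that $\Sigma\leq2^{12}e_1$. If a filling gives admissible sets with $X=0$ for both $(Q,\emptyset)$ and $(\emptyset,Q')$, then $Y$ lies in the interval $W=(-m(Q),-m(Q'))$, whose length is at most $5\tau$.

Suppose $r\geq7$. Then $\Pr_B(Y\notin W)\leq16e_1$. Take an independent copy $\tilde B$ and put $\xi_P=m(B_P)-m(\tilde B_P)$ for $P\neq Q,Q'$. For independent symmetric variables, L\'evy's inequality \cite[Proposition 2.3]{lt} states that $\Pr(\max_P|\xi_P|>a)\leq2\Pr(|\sum_P\xi_P|>a)$. Every slot is empty with probability at least $1/4$, so
\[
1-e^{-\Sigma/4}\leq\Pr\big(\max_P|\xi_P|>5\tau\big)\leq4\Pr(Y\notin W)\leq64e_1\leq\tfrac12 .
\]
Hence $\Sigma\leq512e_1$.

Suppose $r<7$. By Step 2 the empty filling gives $b\in W$. If a pattern $K$ of a slot $P\neq Q,Q'$ has $|m(K)|>5\tau$, then $b+m(K)\notin W$. So $X>0$ for one of the admissible sets $Q\cup K$ and $Q'\cup K$. Each of them has probability at least $4^{-6}\pi_P(K)$. Summing over $P$ and $K$ gives $\Sigma\leq4^6e_1$, and the claim is proved.

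By (\ref{equ:small}), $\Sigma<q\delta/8$. So no pattern of a block other than $Q,Q'$ has $|m|>5\tau$. Since $h_1\leq1/q$, this gives (i) and the rest of (ii). For the tail cells with $|m(T_l)|>5\tau$ it gives $\sum l^{-2}<h_1\delta\leq1/(4j)$, which is (iii).
\end{proof}

\subsection{Smooth Part and Noise of the Vote Measure}

Let $\Pi$ be the orthogonal projection of $L^2(\phi)$ onto the polynomials of degree less than $j$. For $f\in L^2(\phi)$ write
\begin{equation}\label{equ:split}
m(f)=\sum_iw_if(t_i)=\int fF+N(f),\qquad N(f)=\sum_iw_i\,(f-\Pi f)(t_i).
\end{equation}
Here $F(z)=\phi(z)\sum_iw_i\Pi(z,t_i)$, where $\Pi(\cdot,\cdot)$ is the kernel of $\Pi$. So $F/\phi$ is a polynomial of degree less than $j$. For an interval $J$ we write $N(J)=N(1_J)$.

\subsubsection{The Smooth Part}

The values of $F$ are controlled by its averages over nearby $h_2$-cells. For real $z$ let $z_0=h_2\lfloor z/h_2\rfloor$ and
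\[
J_k(z)=[z_0+kh_2,\ z_0+(k+1)h_2),\qquad-\frac1{2h_2}\leq k<\frac1{2h_2}.
\]

\begin{lemma}\label{lem:smooth}
The following holds if $c_2$ is small enough. Let $F/\phi$ be a real polynomial of degree less than $j$. Let $\mathcal L\subset\{1,\dots,j\}$ satisfy $\sum_{l\in\mathcal L}l^{-2}\leq1/(4j)$, and suppose $|\int_{T_l}F|\leq\Lambda$ whenever $|l|\notin\mathcal L$. Then, for $z\in[-2,2)$,
\[
|F(z)|\leq\frac C{h_2}\sum_k\frac{|\int_{J_k(z)}F|}{(1+|k|)^3}+\Lambda e^{-1/h_1}.
\]
\end{lemma}

The proof is in Appendix~\ref{sec:app}.

\subsubsection{The Noise}

Define $\rho>0$ by $1-\rho^2=n^{-80/p}$. Since $n\leq e^p$, we have $\rho^2\leq\min\{80\log n/p,\ 1-e^{-80}\}$, and so $\log(1/\rho)\geq c\log(2p/\log n)$. For large $C_0$ this gives $\rho^{j/2}\leq n^{-2}$. It also gives $\rho^{j/2}\leq\delta$, because $\delta\geq\eta^2c_2/(10\sqrt j)$. Thus
\begin{equation}\label{equ:rho}
n^2\rho^j\leq\delta .
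\end{equation}

\begin{definition}
\tb{(general position)} The points $x,x',A_1,\dots,A_n$ are in general position if the projection of each of them onto the span of any three others has length at most $\rho$.
\end{definition}

\begin{lemma}\label{lem:gp}
The points are in general position with probability at least $1/2$.
\end{lemma}

\begin{proof}
Let $a=(p-4)/4\geq p/8$. The squared projection $\beta$ of a uniform point onto a fixed four-dimensional subspace has law $\mathrm{Beta}(2,2a)$. Hence $\E(1-\beta)^{-a}=\frac{2a(2a+1)}{a(a+1)}\leq4$, and $\Pr(\beta>\rho^2)\leq4n^{-10}$. There are at most $(n+2)^4\leq n^6$ conditions, and $4n^{-4}\leq1/2$.
\end{proof}

Now fix points in general position. The weights are then fixed, and $t,t',t_i$ are jointly Gaussian functions of $u$ with unit variances. Suppose $\Pi g=0$, and let $V$ be a function of at most three of these variables other than $t_i$. Then
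\begin{equation}\label{equ:decor}
|\E\,g(t_i)V|\leq\rho^j\,\|g\|\,(\E V^2)^{1/2}.
\end{equation}
Indeed, conditioning on those variables applies to $g$ the Gaussian noise operator with a correlation of at most $\rho$. That operator multiplies the Hermite polynomial of degree $k$ by the $k$th power of the correlation.

\begin{lemma}\label{lem:noise}
Suppose $\sum_iw_i^2=1$. For every $f\in L^2(\phi)$ and every $\delta$-cell $K$,
\[
\E N(f)^2\leq C\|f\|^2,\qquad\E\big[N(f)^2\,(1_K(t)+1_K(t'))\big]\leq C\delta\|f\|^2 .
\]
\end{lemma}

\begin{proof}
Put $g=f-\Pi f$ and expand the square. By (\ref{equ:decor}) and (\ref{equ:rho}), the off-diagonal terms contribute at most $2n\rho^j\|g\|^2\leq2\delta\|f\|^2$ in either case. On the diagonal, $\E g(t_i)^2=\|g\|^2$. Given $t_i$, both $t$ and $t'$ have variance at least $1-\rho^2\geq e^{-80}$, so each lies in $K$ with probability at most $C\delta$.
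\end{proof}

\subsection{A Peak Is Often Absent}

The idea is to measure the noise twice. At the scale $\delta$, a peak can come only from the noise, so $\tau\leq C\sqrt\delta$. At the larger scale $h_3$ the noise has size $\sqrt{h_3}$, which is too large for condition (i).

\begin{proposition}\label{pro:nopeak}
For points in general position and any $w\in\R^n$,
\[
\Pr\nolimits_u(E\text{ holds and $m$ is not peaked})\geq c .
\]
\end{proposition}

\begin{proof}
Let $U=[-\frac12,\frac12)$. The covariance matrix of $(t,t',t_i)$ has unit diagonal and determinant at least $(1-\rho^2)^2\geq e^{-160}$. Hence
\begin{equation}\label{equ:mass}
\Pr(E,\ t_i\in U)\geq c\qquad\text{for every }i .
\end{equation}
If $w=0$, then $\tau=0$ and we are done. Being peaked is invariant under scaling, so assume $\sum_iw_i^2=1$.

\emph{Step 1: the noise is large at scale $h_3$.} For an $h_3$-cell $J\subset U$, let $\chi_J$ be $1$ on its left half, $-1$ on its right half and $0$ elsewhere. Let $f=\sum_J\sigma_J\chi_J$, with uniform signs $\sigma_J$ independent of each other and of $u$. The primitive of $f$ is supported in $U$ and bounded by $h_3$.

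Freud's Markov--Bernstein inequality \cite{freud,lub} states that $\int|R'|\phi\leq C\sqrt j\int|R|\phi$ for every polynomial $R$ of degree at most $j$. Integration by parts therefore gives
\[
\Big|\int fR\phi\Big|\leq h_3\int_U(|R'|+|R|)\phi\leq C\eta\int|R|\phi .
\]
By the Hahn--Banach theorem there is a function $\tilde f$ with $|\tilde f|\leq C\eta\leq1/2$ and $\Pi\tilde f=\Pi f$. The function $g=f-\tilde f$ satisfies $\Pi g=0$, $|g|\leq2$, and $|g|\geq1/2$ on $U$. Put
\[
Z=\sum_iw_ig(t_i)=N(f)-N(\tilde f).
\]
Fix the signs. By (\ref{equ:mass}), (\ref{equ:decor}) and (\ref{equ:rho}), $\E[Z^21_E]\geq c-4n\rho^j\geq c/2$ when $C_0$ is large. In $\E Z^4$, the terms in which every index is repeated contribute at most $48$. The other terms contribute at most $16n^2\rho^j\leq16$ by (\ref{equ:decor}). The Paley--Zygmund inequality gives an absolute constant $c_0>0$ with
\begin{equation}\label{equ:pz}
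\Pr(E,\ |Z|\geq c_0)\geq c_0 .
\end{equation}

\emph{Step 2: upper bounds on the noise.} Let $\bar N(z)=\sum_k|N(J_k(z))|(1+|k|)^{-3}$, which is constant on each $h_2$-cell. The cells $T_l$ are disjoint, and $\|1_J\|^2\leq|J|$ for every interval $J$. So Lemma~\ref{lem:noise} gives
\[
\E\sum_lN(T_l)^2\leq C,\qquad\E\bar N(z)^2\leq Ch_2,\qquad\E N(\tilde f)^2\leq C\eta^2 .
\]
Summing its second inequality over the $1/\delta$ possible positions of $I$, and of $I'$, gives
\[
\E\big[(N(I)^2+N(I')^2)1_E\big]\leq C\delta,\qquad\E\big[(\bar N(t)^2+\bar N(t')^2)1_E\big]\leq Ch_2 .
\]
Given $u$, the mean of $N(f)^2$ over the signs is $\sum_JN(\chi_J)^2$. Apply Markov's inequality to these six quantities, with failure probability $c_0/12$ each. By (\ref{equ:pz}), with probability at least $c_0/2$ we have $E$, $|Z|\geq c_0$, and
\begin{equation}\label{equ:events}
\begin{gathered}
\max_l|N(T_l)|\leq C,\qquad\int_U\bar N^2\leq Ch_2,\qquad|N(\tilde f)|\leq C\eta,\\
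|N(I)|+|N(I')|\leq C\sqrt\delta,\qquad\bar N(t)+\bar N(t')\leq C\sqrt{h_2},\qquad N(f)^2\leq C\sum_JN(\chi_J)^2 .
\end{gathered}
\end{equation}
We show that $m$ is not peaked on this event. Suppose it is.

\emph{Step 3: the smooth part is small.} Let $\mathcal L$ consist of the values $|l|$ of the tail cells counted in (iii). By (ii), (\ref{equ:split}) and (\ref{equ:events}), Lemma~\ref{lem:smooth} applies with $\Lambda=C(\tau+1)/\delta$. For large $C_0$ we have $\Lambda e^{-1/h_1}\leq\tau+1$.

If $z\in U$, the cells $J_k(z)$ lie in $[-1,1)$, and (i) gives
\begin{equation}\label{equ:F1}
|F(z)|\leq\frac C{h_2}\big(\tau+\bar N(z)+\sqrt{h_2}\big).
\end{equation}
If $z\in I$, the cells $J_k(z)=J_k(t)$ lie in $[0,3)$, and (ii) gives $|m(J_k(z))|\leq C\tau(1+|k|)\log(2/\eta)$. The same holds for $z\in I'$. Hence
\begin{equation}\label{equ:F2}
|F(z)|\leq\frac C{h_2}\big(\tau\log(2/\eta)+\sqrt{h_2}\big),\qquad z\in I\cup I' .
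\end{equation}

\emph{Step 4: the contradiction.} By (\ref{equ:split}), (\ref{equ:events}), (\ref{equ:F2}) and $\delta=\eta^2h_2$,
\[
\tau\leq|N(I)|+|N(I')|+\int_{I\cup I'}|F|\leq C\sqrt\delta+C\eta^2\log(2/\eta)\,\tau .
\]
For small $\eta$ this gives $\tau^2\leq C\delta$. Next, (i) gives $|m(\chi_J)|\leq10\tau$. By (\ref{equ:split}), the Cauchy--Schwarz inequality and (\ref{equ:F1}),
\[
\sum_JN(\chi_J)^2\leq2\sum_Jm(\chi_J)^2+2h_3\int_UF^2\leq\frac{C\tau^2}{h_3}+\frac{Ch_3(\tau^2+h_2)}{h_2^2}\leq C\eta .
\]
So $c_0^2\leq Z^2\leq2N(f)^2+2N(\tilde f)^2\leq C\eta$. This is false for small $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
The weights depend on $(A,x,x')$ but not on $u$. By Lemma~\ref{lem:gp} and Proposition~\ref{pro:nopeak}, the probability in Proposition~\ref{pro:peak} is at least an absolute constant. Taking $\kappa$ to be a small constant gives $\epsilon\geq cq\delta$. Now $q\geq c\min\{r,1/h_1\}$. With $\eta$ and $C_0$ fixed, both $\delta$ and $h_1$ have order $(1+\ell)^{-1/2}$. Hence $\epsilon\geq c\min\{1,r/\sqrt{1+\ell}\}\geq c\Delta$.
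\end{proof}

\section{Model Selection and Basis Selection}\label{sec:selection}

In practice the labels enter a least-squares classifier in two further ways: through cross validation, and through the choice of basis. We consider them in turn.

\subsection{Model Selection}

Suppose the input space consists of $M$ copies of the sphere, with equal mass and $n$ samples on each. We are given $L$ candidate voting classifiers, for example a grid of widths and regularization weights. Each candidate acts on the components separately, as label propagation does when no edge joins different components. One candidate is then selected for the whole data set.

\begin{corollary}\label{cor:cv}
Let $n,p,r$ be as in Theorem~\ref{thm:main}, and let $M\geq C\log(2L)/\Delta$. There are targets $H_1,\dots,H_M\in\mathcal S_r$ such that, with probability at least $1/2$ over the samples, all $L$ candidates have test error at least $c\Delta$. In particular this holds for the selected candidate, however the labels are used to select it.
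\end{corollary}

\begin{proof}
Draw the targets independently from $\nu$. For a fixed candidate, the test errors on the $M$ components are independent, lie in $[0,1]$, and have mean at least $c\Delta$. By the Chernoff bound, their average is below $c\Delta/2$ with probability at most $e^{-cM\Delta/8}\leq1/(2L)$. Take a union bound and fix the targets.
\end{proof}

Since $\Delta\geq c/\sqrt p$, polynomially many components defeat exponentially many candidates. SVM, applied to each component with one fixed kernel, still obeys Proposition~\ref{pro:svm}.

\subsection{Basis Selection}

A basis placed according to the labels changes the picture. Take any member $H_{u,B}$ of $\mathcal S_r$ that is consistent with the labels, with $|u|=1$ and no sample on its boundary. For each endpoint $v$ of $B$, put two centers at $(v\pm\zeta)u$ with $\zeta$ small. The Voronoi cells of these centers are at most $4r$ parallel slabs, and each contains samples of only one class.

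In the limit of zero width, the features of nRBFN are the indicators of these cells. No center is then joined to samples of both classes, as in the ideal condition of \cite{hpw}, and least squares fits the labels exactly. The predicted class is a union of cells. Such unions label $n$ points in at most $n^{C(p+r)}$ ways, so the standard bound for consistent classifiers \cite{vapnik} gives error $C(p+r)\log n/n$. We make no claim about the cost of finding this basis.

Thus $4r$ well-placed centers outperform any number of centers chosen without the labels. The basis matters for the statistical rate of nRBFN, as well as for its running time.

\section{Related Work}\label{sec:related}

Four lines of work are closest to ours.

1. Least squares versus SVM. The masking effect of LRC is classical \cite[Section 4.2]{esl}, and the remedy discussed there is to enlarge the feature space. Ben-David, Loker, Srebro and Sridharan \cite{blss} compare convex losses for linear predictors in a given feature space and find the hinge loss essentially optimal. Theorem~\ref{thm:main} lets least squares use any feature space, including one tailored to the input distribution. It is compatible with the equivalence in \cite{muth}, which concerns regimes where all samples are support vectors.

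2. Linear estimators. Their suboptimality under the squared loss is known for images \cite{kt} and Besov balls \cite{dj}. Sadhanala, Wang and Tibshirani \cite{swt} prove it for total variation classes on grids, covering Laplacian smoothing and Laplacian eigenmaps. Hayakawa and Suzuki \cite{hs} explain such results by the fact that the squared risk of a linear estimator is convex in the target, so a class is as hard as its convex hull. The zero-one risk has no such convexity, and Proposition~\ref{pro:peak} takes its place. Lower bounds under the zero-one loss exist for particular voting rules, such as nearest neighbors \cite{ggm}.

3. Limits of kernel methods. With about $p^k$ samples, rotation-invariant kernel regression learns only a polynomial of degree $k$ in the squared-loss sense \cite{gmmm}. Kamath, Montasser and Srebro \cite{kms} give squared-loss lower bounds for arbitrary kernels. They point out that carrying their method over to the zero-one loss would resolve an open question in circuit complexity. We do not resolve that question. Our theorem concerns a different family of methods, which excludes SVM.

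4. Techniques. Hiding a one-dimensional structure in a random direction, and using Hermite decorrelation as in (\ref{equ:decor}), comes from statistical query lower bounds \cite{dks}. The exponent $r^2/\epsilon^2$ implied by Theorem~\ref{thm:main} also governs the statistical query lower bound for \emph{agnostic} learning of polynomial threshold functions \cite{dkpz}. Here it appears in a sample complexity, with noiseless labels. The contour integral in the appendix is a form of sampling with a Gaussian multiplier \cite{ss}.

\section{Future Work}\label{sec:future}

The theorem is a minimax statement, and our constants are far too crude to say anything about benchmark data sets. Three questions remain.

(1) The soft nearest-neighbor strategy of \cite{hpw} uses the labels to select centers among the samples. It is covered neither by our lower bound nor by the construction in Section~\ref{sec:selection}. Cross validation on a single component is not covered either.

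(2) The lower bound uses two slabs, that is, a quartic boundary. We do not know the minimax error of voting classifiers for quadratic boundaries, nor its exact order for $n>e^p$.

(3) For halfspaces in $\R^N$ at constant error, the separation in Corollary~\ref{cor:sep} is quasi-polynomial. Is there an input distribution for which it is much larger, or does every distribution admit a graph that learns all halfspaces from quasi-polynomially many labels?

\appendix

\section{A Local Bound for the Smooth Part}\label{sec:app}

We prove Lemma~\ref{lem:smooth}. The cells $T_l$ first give a crude bound for $F$ on a complex disc. A sampling formula then turns it into the local bound.

\subsection{The Crude Bound}

We show that
\begin{equation}\label{equ:crude}
|F(z)|\leq\Lambda e^{C/h_1}\qquad\text{for all complex }z\text{ with }|z|\leq3 .
\end{equation}
Let $R=F/\phi$, $\mathcal G=\{1,\dots,j\}\setminus\mathcal L$ and $\mathcal N=\mathcal G\cup(-\mathcal G)$. The hypothesis gives $|\mathcal L|\leq j/4$, so $|\mathcal N|\geq j$. For $l\in\mathcal N$, the mean value theorem gives $\xi_l\in[l,l+\frac12]$ with $|F(2h_1\xi_l)|\leq\Lambda/h_1$. Since $|2h_1\xi_l|\leq3|l|h_1$ and $h_1^2\leq1/(25j)$,
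\begin{equation}\label{equ:nodes}
|R(2h_1\xi_l)|\leq C\Lambda h_1^{-1}e^{l^2/(4j)} .
\end{equation}
With $\zeta=z/(2h_1)$, Lagrange interpolation gives
\[
R(z)=\sum_{k\in\mathcal N}R(2h_1\xi_k)L_k,\qquad L_k=\prod_{l\in\mathcal N\setminus\{k\}}\frac{\zeta-\xi_l}{\xi_k-\xi_l}.
\]

In the numerator of $L_k$, pair $l$ with $-l$. For $l>0$ we have $|\xi_l+\xi_{-l}|\leq1$ and $|\xi_l\xi_{-l}|\leq l(l+\frac12)$, so
\[
|(\zeta-\xi_l)(\zeta-\xi_{-l})|\leq l^2\Big(1+\frac1{2l}\Big)\Big(1+\frac{(|\zeta|+1)^2}{l^2}\Big).
\]
Over $l\leq j$, the last two factors have products at most $j+1$ and $e^{\pi(|\zeta|+1)}$. The unpaired factor $|\zeta-\xi_{-k}|$ is at most $|\zeta|+j+1$. In the denominator, $|\xi_k-\xi_l|\geq|k-l|-\frac12$, and $\prod_{i=1}^{2j}(1-\frac1{2i})^2\geq\frac1{8j}$. As $j\leq h_1^{-2}$ and $|\zeta|\leq2/h_1$, we obtain
\[
|L_k|\leq e^{C/h_1}\prod_{l\in\mathcal G\setminus\{|k|\}}\frac{l^2}{|l^2-k^2|}
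=e^{C/h_1}\,\frac{2\,(j!)^2}{(j-k)!\,(j+k)!}\prod_{l\in\mathcal L}\Big|1-\frac{k^2}{l^2}\Big| .
\]
The ratio of factorials equals $\prod_{i=1}^{|k|}\big(1-\frac{|k|}{j+i}\big)\leq e^{-k^2/(2j)}$. The product over $\mathcal L$ is at most $\exp(k^2\sum_{\mathcal L}l^{-2})\leq e^{k^2/(4j)}$. Hence $|L_k|\leq e^{C/h_1}e^{-k^2/(4j)}$. Combining this with (\ref{equ:nodes}) and summing over at most $2j$ nodes proves (\ref{equ:crude}), since $\phi$ is bounded on the disc.

\subsection{The Sampling Formula}

Write $h=h_2$ and $z_k=z_0+kh$, and let $\sinc\omega=\sin\omega/\omega$. Define
\[
G(\zeta)=\int_{z_0}^\zeta F,\qquad\Theta(\zeta)=e^{-\zeta^2/h}\,\sinc^3\Big(\frac\zeta{3h}\Big).
\]
Let $\Gamma$ be the boundary of the rectangle of points $\zeta=z_0+\alpha+i\beta$ with $|\alpha|\leq\frac{1+h}2$ and $|\beta|\leq\frac12$. The rectangle lies in the disc of (\ref{equ:crude}), so $|G|\leq\Lambda e^{C/h_1}$ on $\Gamma$. For complex $v\notin h\mathbb Z$ with $|v-z_0|\leq2h$, the residue theorem gives
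\[
G(v)=\sum_{|k|\leq1/(2h)}G(z_k)\,\Theta(z_k-v)\sinc\frac{\pi(v-z_k)}h
+\frac1{2\pi i}\oint_\Gamma\frac{G(\zeta)\,\Theta(\zeta-v)\sin(\pi v/h)}{(\zeta-v)\sin(\pi\zeta/h)}\,d\zeta .
\]
On $\Gamma$ we have $|\zeta-v|\geq\frac14$ and
\[
|\sin(\pi\zeta/h)|\geq\tfrac14e^{\pi|\beta|/h},\qquad|\Theta(\zeta-v)|\leq Ce^{(\beta^2-\alpha^2+|\beta|)/h}.
\]
Also $\beta^2-\alpha^2-(\pi-1)|\beta|\leq-\frac14$ on all four sides. So the integral is at most $C\Lambda e^{C/h_1-1/(4h)}$ in absolute value. If $c_2=h/h_1$ is small enough, this is at most $h\Lambda e^{-1/h_1}$.

In the sum, the coefficient of $G(z_k)$ is at most $C(1+|k|)^{-4}$ in absolute value. Up to sign, $G(z_k)$ is the sum of $\int_{J_i(z)}F$ over the cells between $z_0$ and $z_k$, and these have $|i|\leq|k|$. Therefore
\[
|G(v)|\leq C\sum_i\frac{|\int_{J_i(z)}F|}{(1+|i|)^3}+h\Lambda e^{-1/h_1}.
\]
By continuity this holds for all $|v-z_0|\leq2h$. Cauchy's estimate $|F(z)|\leq h^{-1}\max_{|v-z|=h}|G(v)|$ completes the proof of Lemma~\ref{lem:smooth}.\qed

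\end{document}
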